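# Optimal Linear Query Approximation Factors for Non-monotone Submodular Maximization under Many Knapsack Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

For a single budget, non-negative submodular maximization under a knapsack constraint has a constant factor approximation with $O(n)$ value queries. We determine how far this guarantee extends when the same queries must serve $m$ budgets. Let $L=\log n/\log\log n$. With $O(n)$ queries, the best factor is $\Theta(\min\{m,L\})$ for deterministic algorithms and $\Theta(\min\{m,L\}^{1/3})$ for randomized algorithms, in expectation for each budget. If the budget is revealed only after the queries, the best factors are $\Theta(L)$ and $\Theta(L^{1/3})$.

More generally, let $\alpha$ lie between a large absolute constant and $n/160$, and put $s=\min\{m,\log n/\log\alpha\}$. Up to an additive $O(n)$ term, factor $\alpha$ takes $\Theta(ns/\alpha)$ deterministic queries and $\Theta(ns/\alpha^3)$ randomized queries. The algorithms allow non-monotone objectives and arbitrary positive costs, while the lower bounds hold for monotone objectives with unit costs. All bounds count queries to an exact real-valued oracle, not running time.

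## 1 Introduction

An instance of Submodular Maximization under a Knapsack constraint ($\mathsf{SMK}$) consists of a ground set $V$ of $n$ items, a non-negative submodular function $f$, positive costs $c(e)$ and a budget $b$. The goal is to maximize $f(S)$ subject to $c(S)\le b$. Evaluating $f$ is often expensive, so algorithms are compared by their numbers of queries.

Pham, Tran, Ha and Thai [16] obtained constant factors for non-monotone $\mathsf{SMK}$ with $O(n)$ queries. Their routine $\mathsf{LA}$ locates the optimal value within a factor of 19. After that, their algorithms $\mathsf{DLA}$ and $\mathsf{RLA}$ need only constantly many density thresholds. This saving is tied to one budget, because the estimate is. Yet one often wants solutions for several budgets, as in the experiments of [16], or does not know the budget while the oracle is available. Repeating the algorithm multiplies the number of queries. We therefore ask: *What is the best factor that a linear number of queries can guarantee for many budgets at once?*

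There are difficulties on both sides. An algorithm can spend only $o(n)$ queries per budget, so it must test items in groups. For a non-monotone objective, a worthless group may contain a valuable item. A lower bound must handle adaptive queries with real answers, and it cannot afford logarithmic losses, since the factors in question are smaller than $\log n$.

| Reference | Budgets | Factor with $O(n)$ queries | Type |
|---|---|---|---|
| $\mathsf{DLA}$ [16] | 1 | $6+\epsilon$ | Deterministic |
| $\mathsf{RLA}$ [16] | 1 | $4+\epsilon$ | Randomized |
| Liu and Zhang [12] | 1 | $4+\epsilon$ | Deterministic |
| **Theorems 1 and 2** | $m$ | $\Theta(\min\{m,L\})$, optimal | Deterministic |
| **Theorems 1 and 3** | $m$ | $\Theta(\min\{m,L\}^{1/3})$, optimal | Randomized |

*Table 1: Linear query guarantees for non-monotone $\mathsf{SMK}$, with $\epsilon$ fixed and $L=\log n/\log\log n$. The case of all budgets is $m=\infty$.*

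**Our Contributions.** We give two algorithms, $\mathsf{DMB}$ and $\mathsf{RMB}$ (**D**eterministic and **R**andomized algorithms for **M**any **B**udgets). For each integer $a\ge2$, both have factor $O(a)$. After $O(n)$ shared queries, they spend $O(n/a)$ and $O(n/a^3)$ queries per budget, and never pay for more than $\log_a n$ budgets.

$\mathsf{DMB}$ tests the blocks of two partitions defined by a sparse bipartite graph. Intersecting unions of blocks compensates for the lack of monotonicity. $\mathsf{RMB}$ inspects about a $1/a$ fraction of the items, in groups of size about $a^2$, which explains the cube.

We then prove that both rates are optimal. The main step for randomized algorithms shows that $T$ adaptive linear measurements of a uniform point in a box reveal only $O(T)$ bits about the half of each side in which it lies. For one budget, the same proof gives an $\Omega(n)$ bound for every constant factor $\alpha$ and every cardinality $1\le b\le n/(160\alpha)$, even for additive objectives.

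**Paper Organization.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 presents the algorithms, Section 5 proves the matching lower bounds, and Section 6 concludes. The longer proofs of lemmas are in the Appendix.

## 2 Related Works

For one budget, Li et al. [11] obtained factor $2+\epsilon$ with linearly many queries for monotone $\mathsf{SMK}$. For non-monotone objectives, the deterministic factor $6+\epsilon$ of [16] has been improved to $4+\epsilon$ [12]. With polynomially many queries, a $2\sqrt3-3-\epsilon$ fraction of the optimum is attainable [1], and a fraction above $0.478$ is not [17].

For monotone objectives with unit costs, the prefixes of threshold greedy [2] serve all budgets within a constant factor using $O(n\log n)$ queries. Unknown budgets and Pareto frontiers have also been studied from the viewpoint of solution quality [9, 18]. Our concern is the exact dependence of the number of queries on the factor.

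For constant factors under one cardinality constraint $b$, Kuhnle [10] and Li et al. [11] proved a lower bound of $\Omega(n/b)$. The latter work also gives $\Omega(n/\log n)$ for $b=\Theta(n)$. The closest earlier result is the $\widetilde\Omega(n)$ bound of Peng and Rubinstein [15], which uses communication complexity and covers additive objectives. The case $m=1$ of Theorem 3 removes its logarithmic loss for finding a solution.

We borrow several ideas. Treating blocks as items is due to Kuhnle [10] for monotone objectives. Two disjoint solutions are used in [8, 16], and thresholds proportional to the current value in [10, 11, 16]. Detecting a heavy item against square-root noise is familiar from sketching [6]. Our path of states and its Hellinger analysis follow the $\ell_\infty$ lower bound of Bar-Yossef et al. [4]. Bounding sections by the Brascamp–Lieb inequality is Ball's method [3]; see also [13].

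## 3 Preliminaries

The function $f:2^V\to\mathbb R_+$ is submodular with $f(\emptyset)=0$, and $f(e\mid S)=f(S\cup\{e\})-f(S)$. Let $\mathsf{opt}_b(U)$ be the largest value of a subset of $U$ of cost at most $b$, and let $\mathsf{opt}_b=\mathsf{opt}_b(V)$.

An algorithm receives the costs and a list of $m$ budgets. For $m=\infty$ the list contains all positive reals, which models a budget revealed after the queries. The algorithm adaptively queries exact values of arbitrary sets. It then specifies, for each listed $b$, a set $S_b$ of cost at most $b$. It has *factor* $\alpha$ if $\mathsf{opt}_b\le\alpha\,\mathbb E f(S_b)$ for every listed $b$. Query bounds are worst-case. Other computation is free, and all decision rules are Borel measurable.

We use three elementary facts.

* **Union and intersection.** Both $f(X\cup Y)$ and $f(X\cap Y)$ are at most $f(X)+f(Y)$.
* **Packing.** Pieces of cost at most $x$ each and at most $y$ in total can be split into at most $2y/x+1$ families of cost at most $x$. Indeed, after merging families as long as possible, at most one costs $x/2$ or less.
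* **Gains.** In a sequence of disjoint sets, the *gain* of a member is its marginal value given its predecessors. By submodularity, the union of any subfamily has value at least the sum of its gains.

A *certified value* of a set is a lower bound on its value known to the algorithm, such as a sum of gains.

**Lemma 1** (Lemma 2.2 of [7] and Lemma 2.2 of [5]). *Let $R$ be a random set, with no independence assumed, and let $O$ be fixed.*

*(a) If $R\subseteq O$ contains each item of $O$ with probability exactly $p$, then $\mathbb Ef(R)\ge pf(O)$.*

*(b) If $R$ contains each item with probability at most $p$, then $\mathbb Ef(O\cup R)\ge(1-p)f(O)$.*

**Lemma 2** (Theorem 1 of [16]). *For one budget $b$, the deterministic algorithm $\mathsf{LA}$ uses $O(n)$ queries and returns a feasible set of value at least $\mathsf{opt}_b/19$.*

## 4 Proposed Algorithms

Fix an integer $a\ge2$ and put $\Lambda=(2a)^{12}$. The *scale* of a budget $b$ is the integer power $B$ of $a$ with $B\le b<aB$.

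### 4.1 $\mathsf{DMB}$ and $\mathsf{RMB}$ Algorithms

The *cap* of an item is the integer power $\kappa$ of two with $\kappa/2<c(e)\le\kappa$. Items with the same cap form a *class*. For a nonempty class, write $\kappa$ for its cap, $N$ for its size, and $\sigma$ for the sum of the caps of all items with cap at most $\kappa$. At scale $B$, the class is

* *free* if $\sigma\le B$;
* *heavy* if $\kappa>B$;
* *bulk* if $\kappa\le B/\Lambda$ and $N\kappa\ge\Lambda B$;
* *borderline* otherwise.

A bulk class has $N\ge\Lambda^2$. The two algorithms differ only in their treatment of bulk classes.

> **Algorithm 1: $\mathsf{DMB}$ and $\mathsf{RMB}$**
> 1. Query all singletons.
> 2. Starting from $X=Y=\emptyset$, scan $V$ by increasing cap. Add each item to whichever of $X,Y$ gives it the larger marginal, unless both marginals are negative.
> 3. For each scale $B$ of a listed budget, run $\mathsf{LA}$ with budget $B$ on the borderline items. On the union $U$ of the bulk classes, run $\mathsf{BLA}(U,B,a)$ for $\mathsf{DMB}$ or $\mathsf{HSA}(U,B,a)$ for $\mathsf{RMB}$. Skip calls on empty sets.
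> 4. For a budget $b$ of scale $B$, consider the best feasible singleton, the free parts of $X$ and of $Y$, and the solutions from step 3. Return the candidate with the largest certified value.

**Lemma 3.** *Outside the bulk routine, Algorithm 1 makes $O(n)$ queries in total. Each item is bulk at no more than $\log_a n$ scales. For a budget $b$ with bulk set $U$, some other candidate has certified value at least $\mathsf{opt}_b(V\setminus U)/(52a)$.*

### 4.2 $\mathsf{BLA}$ Algorithm

The **B**lock **L**inear **A**pproximation routine regards the items of a class as the edges of the following graph. The graph does not depend on $f$, so finding it takes no queries.

**Lemma 4.** *Let $r\ge2$ and $N\ge64r^2$ be integers, and let $\nu=\lceil4N/r\rceil$. There is a simple bipartite graph with $\nu$ vertices per side, $N$ edges and maximum degree at most $8r$, in which any $k$ vertices with $1\le k\le\nu/(8r^2)$ span fewer than $2k$ edges.*

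A *left block* is the set of edges at a non-isolated left vertex, and a *right block* is defined likewise. Over all bulk classes, the blocks of each side partition $U$.

> **Algorithm 2: $\mathsf{BLA}(U,B,r)$**
> 1. For each side, run $\mathsf{LA}$ with budget $rB$, treating that side's blocks as items. A family of blocks has the cost and value of its union.
> 2. Order the blocks of the better solution and query their gains.
> 3. For a budget $b$, return a subfamily of cost at most $b$ with the largest total gain $\Gamma_b$.

**Lemma 5.** *For $r\in\{a,a^3\}$, $\mathsf{BLA}$ makes $O(|U|/r)$ queries, and $\mathsf{opt}_b(U)\le2^{19}r\,\Gamma_b$ for all $b\in[B,rB]$.*

### 4.3 $\mathsf{HSA}$ Algorithm

The **H**ybrid **S**earch **A**pproximation routine grows one set $A$. Write $f_A(S)=f(A\cup S)-f(A)$, and let $g$ be the power of two in $[a^2,2a^2)$. For a *sample* $z=(x_1,\dots,x_g,x'_1,\dots,x'_g)$ of items, define
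$$H_j=\{x_1,\dots,x_j,x'_{j+1},\dots,x'_g\},\qquad \Delta_{(j,k]}=f_A(H_k)-f_A(H_j).$$
The *dyadic intervals* are $(0,g]$ and the intervals obtained from it by repeated halving, down to length one. If all marginals have magnitude at most $\tau$, their differences $\Delta_I$ are typically $O(\sqrt g\,\tau)$. An item with a larger marginal can be located by following the large differences.

> **Algorithm 3: $\mathsf{HSA}(U,B,a)$**
> 1. Run $\mathsf{BLA}(U,B,a^3)$. Let $S_0$ be its solution for budget $B$, with certified value $\mu$. If $\mu=0$, return $\emptyset$. Set $A=\emptyset$.
> 2. For each class in $U$, perform $\lfloor N/(8ag)\rfloor$ rounds as follows. Start no further round once the rounds have used more than $4|U|/a^3$ queries in total.
>    * Set $\theta=(\mu+f(A))/(aB)$, $\tau=\theta\kappa$ and $\delta=8\sqrt g\,\tau$. Call $e$ *eligible* if $f_A(\{e\})\ge\tau$.
>    * Draw the $2g$ entries of $z$ independently and uniformly from the class.
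>    * Test $x_1$ for eligibility and visit $(0,g]$. Whenever a visited interval $I$ has $\Delta_I\ge\delta$, visit its two halves, or test $x_j$ if $I=(j-1,j]$.
>    * If some tested item is eligible, append one such item to $A$ and record its gain.
> 3. For a budget $b$, take a subset of $A$ of cost at most $b$ with the largest total gain. Return this subset or $S_0$, whichever has the larger certified value $\Gamma_b$.

**Lemma 6.** *$\mathsf{HSA}$ makes $O(|U|/a^3)$ queries, and $\mathsf{opt}_b(U)\le2^{11}a\,\mathbb E\Gamma_b$ for all $b\in[B,aB]$.*

**Theorem 1.** *For every integer $a\ge2$ and every $m\le\infty$, both algorithms have factor $2^{20}a$. With $s=\min\{m,\log_a n\}$, $\mathsf{DMB}$ makes $O(n+ns/a)$ queries and $\mathsf{RMB}$ makes $O(n+ns/a^3)$ queries.*

*Proof.* We have $\mathsf{opt}_b\le\mathsf{opt}_b(V\setminus U)+\mathsf{opt}_b(U)$. By Lemmas 3, 5 and 6, this is at most $(52+2^{19})a\,\mathbb Ef(S_b)$. Each item is bulk at no more than $s$ processed scales, so the sizes of the bulk sets sum to at most $ns$. The query bounds follow from the same lemmas. ∎

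## 5 Lower Bounds

### 5.1 Hard Instances

Fix $\alpha\ge1$, and put $\beta=\lceil15\alpha\rceil$ and $M=\beta+3$. Then $M+1\le20\alpha$. Call positive integer budgets $b_1,\dots,b_m$ *separated* if
$$b_{i+1}\ge400\alpha^2b_i\quad(i<m),\qquad b_m\le n/(160\alpha).$$
In particular, $b_m\le n/(8M)$.

All costs are one. For $w\in[1,M]^{[m]\times V}$, write $w_i(S)=\sum_{e\in S}w_{i,e}$ and define
$$f_w(S)=\sum_{i<m}\frac{\min\{Mb_i,w_i(S)\}}{\sqrt{b_i}}+\frac{w_m(S)}{\sqrt{b_m}}.$$
This function is normalized, monotone and submodular. For $m=1$ it is additive. A *measurement* is the value of a linear function of $w$.

**Lemma 7.** *Each query to $f_w$ can be answered from two measurements. Moreover, if $|S|\le b_i$, then*
$$w_i(S)\le\sqrt{b_i}\,f_w(S)\le w_i(S)+2b_i.\tag{1}$$

*Proof.* For $j<m$, term $j$ is linear in $w$ if $|S|\le b_j$ and constant if $|S|\ge Mb_j$. At most one $j$ satisfies neither condition. Measure $w_j(S)$ for that $j$, and measure the sum of the linear terms.

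If $|S|\le b_i$, term $i$ is not truncated. After multiplication by $\sqrt{b_i}$, term $j\ne i$ is at most
$$M\min\{b_i,b_j\}\sqrt{b_i/b_j}\le Mb_i(M+1)^{-|i-j|}.$$
These bounds sum to at most $2b_i$. ∎

### 5.2 Deterministic Algorithms

**Theorem 2.** *On any $m$ separated budgets, a deterministic algorithm with factor $\alpha$ needs $\Omega(mn/\alpha)$ queries, even for monotone objectives and unit costs.*

*Proof.* Suppose it makes $q\le mn/(8M)$ queries. Run it on $w\equiv2$ and let $S_i$ be its output for $b_i$. Consider the polytope of all $w\in[1,M]^{mn}$ that agree with this input on the measurements answering its queries, on each $w_i(S_i)$, and on the sum of all coordinates. Since $n\ge8M$, there are $T\le2q+m+1\le mn/(2M)$ equations. The algorithm behaves identically throughout the polytope.

At a vertex, at most $T$ coordinates lie outside $\{1,M\}$. If $k$ coordinates equal $M$, then
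$$mn=\sum_{i,e}(w_{i,e}-1)\le(k+T)M,$$
so $k\ge mn/(2M)$. Some $i$ therefore has at least $b_i$ weights equal to $M$. By (1), $\sqrt{b_i}\,\mathsf{opt}_{b_i}\ge Mb_i$, whereas $\sqrt{b_i}f_w(S_i)\le4b_i$. This contradicts the guarantee because $M>4\alpha$. ∎

### 5.3 Randomized Algorithms

We hide large weights in bounded continuous noise. The next lemma limits what measurements reveal through such noise. Information is measured in nats.

**Lemma 8.** *Let $X$ be uniform on an axis-parallel box whose sides have length 1 or 2. Divide the box into unit cubes and let $Z$ be the cube containing $X$. Let $Y_t=\langle\xi_t,X\rangle$ for $t\le T$, where the $\xi_t$ are orthonormal and each $\xi_t$ is a function of $Y_1,\dots,Y_{t-1}$. Then $I(Z;Y)\le5T$.*

Each coordinate $j=(i,e)$ receives an integer *state* $(u_j,v_j)$. With independent uniform $\eta_j,\eta'_j\in[0,1]$, set
$$x_j=\eta_j-u_j,\qquad x'_j=\eta'_j+v_j,\qquad w_j=1+x_j+x'_j.$$
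The *ordinary* states $\zeta_0,\dots,\zeta_{2\beta}$ form the path
$$(0,0),(0,1),(1,1),(1,2),\dots,(\beta,\beta)$$
and give $w_j\in[1,4]$. The *planted* state $(0,\beta)$ gives $w_j\in[\beta+1,M]$.

Independently for each $j=(i,e)$, let $D_j=*$ with probability $b_i/n$, and otherwise let $D_j$ be uniform in $\{1,\dots,2\beta\}$. Let $Z_j$ be an independent fair bit. The state of $j$ is planted if $D_j=*$, and is $\zeta_{D_j-Z_j}$ otherwise.

**Lemma 9.** *Suppose a deterministic procedure makes $T\le mn$ adaptive measurements of $w$ and outputs sets $S_i$ with $|S_i|\le b_i$. Let $F_i$ count the items $e\in S_i$ for which $(i,e)$ is planted. Then*
$$\frac1m\sum_{i=1}^m\frac{\mathbb EF_i}{b_i}\le\frac{4b_m}{n}+\frac{3760\beta^2T}{mn}.$$

**Theorem 3.** *On any $m$ separated budgets, a randomized algorithm with factor $\alpha$ needs $\Omega(mn/\alpha^3)$ queries, even for monotone objectives and unit costs. For $m=1$, this holds for additive objectives.*

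*Proof.* Suppose it makes $q\le mn/(15040\beta^3)$ queries. Apply Lemma 9 with $T=2q$ for each outcome of its coins, and average. Both terms on the right are at most $1/(2\beta)$, so some $i$ has $\mathbb EF_i\le b_i/\beta$. By (1),
$$\sqrt{b_i}\,\mathbb Ef_w(S_i)\le4b_i+\beta\,\mathbb EF_i+2b_i\le7b_i.$$
The number $K$ of planted coordinates $(i,e)$ has mean $b_i$ and variance at most $b_i$. Hence $\mathbb E\min\{K,b_i\}=b_i-\frac12\mathbb E|K-b_i|\ge b_i/2$. By (1) again,
$$\sqrt{b_i}\,\mathbb E\,\mathsf{opt}_{b_i}\ge\beta b_i/2>7\alpha b_i.$$
The guarantee for $b_i$ therefore fails for some $w$. ∎

### 5.4 The Optimal Trade-off

**Corollary 1.** *Consider the worst case over instances with $n$ items and $m\le\infty$ budgets.*

*(a) Let $2^{21}\le\alpha\le n/160$ and $s=\min\{m,\log n/\log\alpha\}$. The least numbers of queries giving factor $\alpha$ satisfy*
$$\Omega(ns/\alpha)\le Q_{\rm det}\le O(n+ns/\alpha),\qquad \Omega(ns/\alpha^3)\le Q_{\rm rand}\le O(n+ns/\alpha^3).$$

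*(b) Fix a sufficiently large constant $C$, and let $t=\min\{m,\log n/\log\log n\}$. For large $n$, the best factor with $Cn$ queries is $\Theta(t)$ for deterministic algorithms and $\Theta(t^{1/3})$ for randomized algorithms.*

*Proof.* For (a), apply Theorem 1 with $a=\lfloor\alpha/2^{20}\rfloor$. Conversely, the powers of $\lceil400\alpha^2\rceil$ in $[1,n/(160\alpha)]$ are separated, and there are $\Omega(\log n/\log\alpha)$ of them. Keep at most $m$, pad the list arbitrarily, and apply Theorems 2 and 3.

For (b), apply Theorem 1 with $a=1+\lceil t\rceil$ or $a=1+\lceil t^{1/3}\rceil$. In both cases $\min\{m,\log_a n\}=O(t)$. For the lower bounds we may assume $\alpha\le\log n$. The list can then contain $\Omega(t)$ separated budgets, which forces $Cn=\Omega(tn/\alpha)$ and $Cn=\Omega(tn/\alpha^3)$, respectively. ∎

## 6 Conclusions

A constant factor with linearly many queries is possible only for a bounded number of budgets. Beyond that, the optimal factor grows linearly in $m$ without randomness and as $m^{1/3}$ with it, until $m$ reaches $\log n/\log\log n$. In this regime, non-monotonicity and arbitrary costs change the answer only by constants. We have not optimized these constants, and our results do not determine the best constant factor for one budget. The graph in Lemma 4 is obtained by an existence argument, and an explicit construction would be useful for efficient implementations.

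# Appendix

## A Proofs of Algorithm 1 and $\mathsf{BLA}$

*Proof of Lemma 3.* Steps 1 and 2 take $O(n)$ queries. A class is borderline only if $B\in[\kappa,\Lambda\kappa)\cup(N\kappa/\Lambda,\sigma)$. The number of such scales is at most
$$2+2\log_a\Lambda+\log_2\frac{\sigma}{N\kappa}\le50+\frac{\sigma}{N\kappa}.$$
Each item contributes at most $1+\frac12+\frac14+\cdots=2$ to the sum of $\sigma/\kappa$ over classes. The inputs to $\mathsf{LA}$ in step 3 therefore have total size at most $52n$. A class is bulk only if $B\in[\Lambda\kappa,N\kappa/\Lambda]$, and this interval contains at most $\log_a n$ scales.

Now split an optimal subset of $V\setminus U$ into its heavy, borderline and free parts. The heavy part has fewer than $2a$ items, so its value is at most $2a$ times that of the best feasible singleton. By packing and Lemma 2, the borderline part has value at most $19(2a+1)$ times that of the $\mathsf{LA}$ solution.

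The free items form a prefix of the scan and cost at most $B$ in total. Let $X,Y$ be the sets after this prefix, and let $O$ be the free part. An item of $O\setminus X$ either has negative marginal on $X$, or lies in $Y$ with a gain at least its marginal on $X$. All gains in $Y$ are non-negative, so $f(O\cup X)\le f(X)+f(Y)$. The same bound holds for $f(O\cup Y)$. Since these two unions intersect in $O$, we get $f(O)\le4\max\{f(X),f(Y)\}$.

The three factors add to $40a+23\le52a$. ∎

*Proof of Lemma 4.* Include each of the $\nu^2$ possible edges independently with probability $p=r/\nu\le1$. We exclude three events.

First, by Chebyshev's inequality, fewer than $3\nu r/4$ edges appear with probability at most $16/(\nu r)\le1/64$.

Second, given that an edge is present, each of its ends has at least $8r$ other edges with probability at most $1/8$. The expected number of edges at vertices of degree above $8r$ is thus at most $\nu r/4$. This number exceeds $\nu r/2$ with probability at most $1/2$.

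Third, for $k\le\nu/(8r^2)$, some $k$ vertices span at least $2k$ edges with probability at most
$$\binom{2\nu}{k}\binom{\lfloor k^2/4\rfloor}{2k}p^{2k}\le\Big(\frac{e^3kr^2}{32\nu}\Big)^k\le8^{-k}.$$
These bounds sum to at most $1/7$.

Some graph avoids all three events. After deleting the edges at vertices of degree above $8r$, at least $\nu r/4\ge N$ edges remain. Keep $N$ of them. ∎

*Proof of Lemma 5.* Each side has at most $5|U|/r$ blocks, which gives the query bound. Each block costs at most $8r\kappa\le B$. Let $\Gamma$ be the value of the better $\mathsf{LA}$ solution. Its blocks can be packed into at most $3rB/b$ families of cost at most $b$, so
$$\Gamma_b\ge\frac{\Gamma b}{3rB}.\tag{2}$$

Fix $O\subseteq U$ with $c(O)\le b$. In each class it has at most $2rB/\kappa\le2rN/\Lambda$ items. Since $\Lambda\ge8r^4$, these edges touch at most $\nu/(8r^2)$ vertices. Let $G$ be the subgraph induced by the touched vertices, over all classes. By Lemma 4, every nonempty subgraph of $G$ has a vertex of degree at most three. Removing such vertices successively gives an orientation of $G$ with out-degrees at most three.

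Mark each vertex independently with probability $1/2$. Keep an edge $u\to v$ of $O$ if $u$ and $v$ are marked and no out-neighbor of $u$ or $v$, other than $v$, is marked. This prescribes the marks of at most seven vertices. Discard kept edges at random so that each edge of $O$ survives with probability exactly $2^{-7}$. Call the surviving set $R$. Lemma 1(a) gives $f(O)\le2^7\,\mathbb Ef(R)$.

Let $R_1$ and $R_2$ be the unions of the left blocks and of the right blocks that meet $R$. We claim that $R_1\cap R_2=R$. Both ends of an edge in the intersection are ends of edges of $R$, so the edge lies in $G$. Say it is oriented $x\to y$, where $x$ is an end of the edge $u\to v$ of $R$. Then $y$ is a marked out-neighbor of $u$ or $v$. Hence $y=v$ and $x=u$, which proves the claim.

Each $R_i$ costs at most $16rb$, so its blocks can be packed into at most $33b/B$ families of cost at most $rB$. Each family has value at most $19\Gamma$. Therefore
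$$f(R)\le f(R_1)+f(R_2)\le1254\,\Gamma b/B.$$
With (2), this gives $f(O)\le2^7\cdot3762\,r\Gamma_b\le2^{19}r\Gamma_b$. ∎

## B Proof of $\mathsf{HSA}$ Algorithm

Packing and Lemma 5 give $\mathsf{opt}_{aB}(U)\le3\cdot2^{19}a^4\mu$, so we may assume $\mu>0$. For a class $C$, let $K_C$ be the number of its items appended to $A$. Its planned number of rounds is $R_C=\lfloor N_C/(8ag)\rfloor\ge N_C/(16ag)$. The threshold $\theta$ never decreases. Put $\theta^*=(\mu+f(A))/(aB)$ for the final set $A$.

**Lemma 10.** *On every run, $\theta^*b\le3\Gamma_b$ for all $b\in[B,aB]$, and $\sum_CK_C/N_C\le20a^2/\Lambda$.*

*Proof.* If $c(A)\le b$, then $\theta^*b\le\mu+f(A)\le2\Gamma_b$. Otherwise, the longest suffix of $A$ of cost at most $b$ costs at least $b/2$. Let $\gamma$ be its total gain and $\theta'$ the threshold just before it. Then $\gamma\ge\theta'b/2$ and $\theta^*=\theta'+\gamma/(aB)$. Hence $\theta^*b\le3\gamma\le3\Gamma_b$.

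Taking $b=aB$ gives $\mu+f(A)\le3\,\mathsf{opt}_{aB}(U)\le2^{23}a^4\mu$. Appending an item of cap $\kappa$ multiplies $\mu+f(A)$ by at least $1+\kappa/(aB)\ge\exp(\kappa/(2aB))$. Thus
$$\sum_CK_C\kappa_C\le2aB\ln(2^{23}a^4)\le20a^2B.$$
The second claim follows from $\kappa_C\ge\Lambda B/N_C$. ∎

Fix $b\in[B,aB]$ and $O\subseteq U$ with $c(O)\le b$. Consider one round on a class $C$, conditional on the history. Here $A$ denotes the current set. Let $\rho$ be the fraction of eligible items in $C$.

A sample $z$ with entry set $W$ is *regular* if its entries are distinct, none is eligible, and $f_A(W)-f_A(W\setminus\{e\})\ge-\tau$ for all $e\in W$. It is *quiet* if, in addition, $|\Delta_I|<\delta$ for every dyadic interval $I$. Let $\Phi(z)$ be the sum of $f(e\mid A\cup W)$ over those $e\in(O\cap C)\setminus(A\cup W)$ for which this marginal is at least $3\delta$.

**Lemma 11.** *The round has the following properties.*

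*(a) It appends an item with probability at least $\rho$.*

*(b) It makes at most $4+4g^2\rho$ queries in expectation.*

*(c) If $\rho\le1/(8g)$, its sample is quiet with probability at least $1/2$.*

*(d) The expected gain it records for items of $O$ is at least $(g/N)\,\mathbb E[\Phi(z)\mathbf 1_{z\text{ quiet}}]$.*

*Proof.* Part (a) holds because $x_1$ is tested.

*Irregular samples.* Some entry is eligible with probability at most $2g\rho$. Now fix one position and condition on the set $W'$ of the other entries, assuming none is eligible. Then
$$f(A\cup W')\le f(A)+2g\tau\le(aB/\kappa+2g)\tau.$$
At most $aB/\kappa+2g$ items have marginal below $-\tau$ on $A\cup W'$, since adding all of them leaves a non-negative value. At most $2g$ further items would repeat an entry. The total is at most $2aB/\kappa\le2aN/\Lambda$. A union bound over positions gives
$$\Pr[z\text{ irregular}]\le2g\rho+4ag/\Lambda\le2g\rho+1/(8g).\tag{3}$$

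*Regular samples.* By submodularity, every marginal of $f_A$ within $W$ lies in $[-\tau,\tau]$. Fix a dyadic interval $I$ of length $\ell$, and swap each pair $x_j,x'_j$ with $j\in I$ independently with probability $1/2$. This preserves regularity and the distribution of $z$. Swapping all these pairs negates $\Delta_I$, so its mean over the swaps is zero. One swap changes it by at most $4\tau$.

McDiarmid's inequality [14] states that a function of $\ell$ independent variables, each able to change it by at most $\lambda$, deviates from its mean by at least $\delta$ with probability at most $2\exp(-2\delta^2/(\ell\lambda^2))$. Hence
$$\Pr[z\text{ regular},\ |\Delta_I|\ge\delta]\le2e^{-8g/\ell}.$$
There are $g/\ell$ dyadic intervals of length $\ell$. These probabilities therefore sum to at most $\sum_{k\ge1}2ke^{-8k}<0.001$. Together with (3), this proves (c).

The round makes at most three queries, plus one for each visited interval with $\Delta_I\ge\delta$. There are fewer than $2g$ dyadic intervals. The expected number of queries is thus at most $3.001+2g\,(2g\rho+1/(8g))$, which proves (b).

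*Detection.* Let $z$ be quiet and let $e$ contribute to $\Phi(z)$. Replace $x_j$ by $e$. For a dyadic interval $(k,l]$ containing $j$, the set $H_k$ is unchanged, while $f_A(H_l)$ increases by at least $3\delta-\tau$. The new difference is at least $2\delta-\tau\ge\delta$. The search therefore reaches and tests $e$. As the only eligible entry, $e$ is appended, with gain $f(e\mid A)\ge f(e\mid A\cup W)$.

Replacing $x_j$ by $e$ in a random sample produces the distribution of the sample conditioned on $x_j=e$, an event of probability $1/N$. The events "$x_j=e$ and no other position is eligible" are disjoint over positions $j$ and eligible items $e$. Summing over these pairs proves (d). ∎

*Proof of Lemma 6.* Step 1 takes $O(|U|/a^3)$ queries. One round takes at most $2g+3\le|U|/a^3$ queries, so the cutoff gives the worst-case query bound.

*A good event.* Whether a round is executed is determined by its history. By Lemma 11(a), the expected sum of $\rho$ over the executed rounds of $C$ is at most $\mathbb EK_C$. By Lemmas 10 and 11(b), the expected number of queries in all rounds is at most
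$$\sum_C(4R_C+4g^2\,\mathbb EK_C)\le\frac{|U|}{2a^3}+\frac{320a^6|U|}{\Lambda}\le\frac{|U|}{a^3}.$$
The cutoff thus occurs with probability at most $1/4$.

Call a round *calm* if $\rho\le1/(8g)$. Class $C$ executes at most $8g\,\mathbb EK_C$ other rounds in expectation. The probability that some class executes more than $R_C/2$ such rounds is at most
$$\sum_C\frac{16g\,\mathbb EK_C}{R_C}\le256ag^2\cdot\frac{20a^2}{\Lambda}\le\frac14.$$
Let $\mathcal E$ be the event that there is no cutoff and every class has at least $R_C/2$ calm rounds. Then $\Pr[\mathcal E]\ge1/2$.

*Auxiliary samples.* On $\mathcal E$, for the analysis only, choose a uniformly random calm round of each class. Draw a fresh sample conditioned on being quiet for that round. Let $W^*$ be the union of these samples, and $\Phi^*$ the sum of their values of $\Phi$.

Let $G_C$ be the total recorded gain of $A\cap O\cap C$. Since $c(A\cap O)\le b$, we have $\sum_CG_C\le\Gamma_b$. Each calm round is chosen with probability at most $2/R_C$, so Lemma 11(c) and (d) give
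$$\mathbb E[\Phi^*\mathbf 1_{\mathcal E}]\le\sum_C\frac2{R_C}\cdot2\cdot\frac{N_C}{g}\,\mathbb EG_C\le64a\,\mathbb E\Gamma_b.\tag{4}$$

*Comparison with $O$.* From now on $A$ is the final set, so $f(A)\le aB\theta^*$. An item of $W^*$ with cap $\kappa$ has marginal at most $\theta^*\kappa$ on $A$. The caps of the bulk classes sum to at most $2B/\Lambda$. Adding $W^*$ therefore increases the value by at most $4g\theta^*B/\Lambda\le\theta^*B$.

For $e\in O\setminus(A\cup W^*)$, apply diminishing returns to the chosen round of its class. Its marginal on $A\cup W^*$ is at most $3\delta$ plus its contribution to $\Phi^*$, and $3\delta\le68a\theta^*c(e)$. On $\mathcal E$, Lemma 10 now gives
$$f(O\cup A\cup W^*)\le70a\theta^*b+\Phi^*\le210a\Gamma_b+\Phi^*.\tag{5}$$

An item can enter $A$ only if it is drawn as some $x_j$, which has probability at most $gR_C/N_C\le1/16$. Given any run in $\mathcal E$, it enters $W^*$ with probability at most $4g/N_C\le1/4$. Conditional on $\mathcal E$, it thus lies in $A\cup W^*$ with probability at most $1/2$. Lemma 1(b), together with (4) and (5), yields
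$$\tfrac14f(O)\le\mathbb E[f(O\cup A\cup W^*)\mathbf 1_{\mathcal E}]\le274a\,\mathbb E\Gamma_b.$$
Since $4\cdot274\le2^{11}$, the lemma follows. ∎

## C Proofs of the Randomized Lower Bound

We use the geometric Brascamp–Lieb inequality [3]. If unit vectors $u_j$ in a Euclidean space $E$ and numbers $c_j>0$ satisfy $\sum_jc_ju_ju_j^\top=\mathrm{Id}_E$, then all non-negative integrable functions $\varphi_j$ satisfy
$$\int_E\prod_j\varphi_j(\langle u_j,x\rangle)^{c_j}\,dx\le\prod_j\Big(\int_{\mathbb R}\varphi_j\Big)^{c_j}.$$

*Proof of Lemma 8.* For $y\in\mathbb R^T$, let $\Xi_y$ be the matrix whose rows are the vectors chosen when the answers are $y$. Let $H_y=\{x:\Xi_yx=y\}$. Each new vector is a unit vector orthogonal to the earlier ones. Applying Fubini's theorem once per measurement shows that, for any density $\psi$ of $X$, the density of $Y$ is
$$y\mapsto\int_{H_y}\psi.\tag{6}$$

*A bound on sections.* Fix $y$, and let $\ell_j\in[0,1]$ be the squared length of column $j$ of $\Xi_y$. Then $\sum_j\ell_j=T$. For bounded integrable $\psi_j\ge0$, we claim
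$$\int_{H_y}\prod_j\psi_j(x_j)\le e^{T/2}\prod_j\|\psi_j\|_1^{1-\ell_j}(\sup\psi_j)^{\ell_j}.\tag{7}$$
The projection of the $j$th basis vector onto $E=\ker\Xi_y$ is $\sqrt{c_j}\,u_j$, where $c_j=1-\ell_j$ and $u_j$ is a unit vector. These satisfy $\sum_jc_ju_ju_j^\top=\mathrm{Id}_E$. A coordinate with $c_j=0$ is constant on $H_y$ and contributes at most $\sup\psi_j$. For the others, fix $x^0\in H_y$ and take $\varphi_j(t)=\psi_j(x^0_j+\sqrt{c_j}\,t)^{1/c_j}$. Then
$$\Big(\int\varphi_j\Big)^{c_j}\le c_j^{-c_j/2}\|\psi_j\|_1^{c_j}(\sup\psi_j)^{\ell_j}.$$
Since $-c\ln c\le1-c$, inequality (7) follows.

*Conditional entropy.* Given $Z$, the point $X$ is uniform on a unit cube. By (6) and (7), the conditional density of $Y$ is at most $e^{T/2}$. Writing $\mathrm{Ent}$ for differential entropy, we get $\mathrm{Ent}(Y\mid Z)\ge-T/2$.

*Unconditional entropy.* We may center the box at the origin, since the answers before and after translation determine each other. The coordinate densities $\chi_j$ are then uniform on $[-\frac12,\frac12]$ or on $[-1,1]$.

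Put $v=\Xi_y^\top y$. Then $\|v\|=\|y\|$, and $\langle v,x\rangle=\|y\|^2$ on $H_y$. Apply (7) to $\psi_j(t)=\chi_j(t)e^{v_jt}$. We have $\sup\psi_j\le e^{|v_j|}$, and $\|\psi_j\|_1\le e^{v_j^2/6}$ because $\sinh(t)/t\le e^{t^2/6}$. Also,
$$\sum_j\ell_j|v_j|\le\sqrt T\,\|y\|\le\tfrac13\|y\|^2+\tfrac34T.$$
The density $p$ of $Y$ therefore satisfies
$$p(y)=e^{-\|y\|^2}\int_{H_y}\prod_j\psi_j(x_j)\le\exp\big(\tfrac54T-\tfrac12\|y\|^2\big).$$
This gives the first inequality below. The second is the non-negativity of relative entropy with respect to the Gaussian $N(0,2\,\mathrm{Id})$:
$$\tfrac12\mathbb E\|Y\|^2-\tfrac54T\le\mathrm{Ent}(Y)\le\tfrac T2\ln(4\pi)+\tfrac14\mathbb E\|Y\|^2.$$
All terms are finite because $Y$ and its density are bounded. Eliminating $\mathbb E\|Y\|^2$ gives $\mathrm{Ent}(Y)\le(\ln(4\pi)+\frac54)T$. Hence $I(Z;Y)\le(\ln(4\pi)+\frac74)T\le5T$. ∎

For densities $P,Q$, let $h(P,Q)=\|\sqrt P-\sqrt Q\|_2/\sqrt2$ be the Hellinger distance, so that $h^2=1-\int\sqrt{PQ}$. The triangle inequality in $L^2$ gives, for every event $E$,
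$$P(E)\le2Q(E)+4h^2(P,Q).\tag{8}$$
If $Z$ is a fair bit and $\Pi$ has density $P_Z$, then
$$h^2(P_0,P_1)\le2I(Z;\Pi).\tag{9}$$
Indeed, $\mathrm{KL}(P\|Q)\ge2h^2(P,Q)$. With $\bar P=(P_0+P_1)/2$, this gives $I(Z;\Pi)\ge h^2(P_0,\bar P)+h^2(P_1,\bar P)\ge\frac12h^2(P_0,P_1)$.

*Proof of Lemma 9.* By Gram–Schmidt we may take the measurement vectors $\xi_t$ to be orthonormal, replacing each redundant measurement by a new orthogonal one. Extend the rule for choosing them to all real answer sequences, preserving orthonormality. Define the transcript
$$\Pi=\big(\langle\xi_t,x\rangle,\langle\xi_t,x'\rangle\big)_{t\le T}.$$
It determines the answers and the outputs.

*Total information.* Consecutive ordinary states differ by one in exactly one entry. Given $D$, the vector $(x,x')$ is therefore uniform on a box with sides of length 1 or 2. The bits $Z_j$ with $D_j\ne*$ specify its unit cube, and the other bits are independent of it. The transcript consists of $2T$ adaptive orthonormal measurements of $(x,x')$.

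Put $I_j=I(Z_j;\Pi\mid D)$. The bits are independent given $D$, so Lemma 8 gives
$$\sum_jI_j\le I(Z;\Pi\mid D)\le10T.\tag{10}$$

*One coordinate.* Fix $j=(i,e)$ and all entries of $D$ except $D_j$. For integers $u,v$, let $P_{u,v}$ be the density of $\Pi$ when the state of $j$ is $(u,v)$. Under this conditioning, $x$ and $x'$ are independent. The section in (6) is a product of a section for $x$ and a section for $x'$. Hence
$$P_{u,v}(\pi)=G_u(\pi)\,G'_v(\pi)$$
for some non-negative functions $G_u,G'_v$. The arithmetic–geometric mean inequality gives
$$\int\sqrt{P_{0,0}P_{0,\beta}}+\int\sqrt{P_{\beta,0}P_{\beta,\beta}}=\int(G_0+G_\beta)\sqrt{G'_0G'_\beta}\ge2\int\sqrt{P_{0,0}P_{\beta,\beta}}.$$
The second integral on the left is at most one. Therefore
$$h(P_{0,0},P_{0,\beta})\le\sqrt2\,h(P_{0,0},P_{\beta,\beta}).\tag{11}$$

Let $J$ be the average, over $k\in\{1,\dots,2\beta\}$, of the information between $Z_j$ and $\Pi$ given $D_j=k$ and the fixed entries of $D$. By (9) and Cauchy–Schwarz,
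$$\sum_{k=1}^{2\beta}h(P_{\zeta_{k-1}},P_{\zeta_k})\le\beta\sqrt{8J}.$$
By (11) and the triangle inequality, every ordinary state $\zeta$ satisfies
$$h^2(P_{0,\beta},P_\zeta)\le8(1+\sqrt2)^2\beta^2J\le47\beta^2J.$$

Apply (8) to the event $e\in S_i$. Average over the state of $j$ given $D_j\ne*$, and over the other entries of $D$. Since $\Pr[D_j\ne*]\ge1/2$, the average of $J$ is at most $2I_j$, and we obtain
$$\Pr[e\in S_i\mid D_j=*]\le4\Pr[e\in S_i]+376\beta^2I_j.$$

*Summation.* Multiply by $\Pr[D_j=*]=b_i/n$ and sum over $e$. Since $|S_i|\le b_i$,
$$\frac{\mathbb EF_i}{b_i}\le\frac{4b_i}{n}+\frac{376\beta^2}{n}\sum_{e\in V}I_{(i,e)}.$$
Averaging over $i$ and applying (10) completes the proof. ∎
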